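\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blk}{\mathcal{I}}

\title{Consistent On-Line Off-Policy Evaluation by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The COP-TD($0,\beta$) algorithm of Hallak and Mannor learns the ratio between the stationary distributions of a target and a behavior policy, and uses it to reweight Temporal Difference (TD) updates. Their main theorem states that the ratio estimate and the value estimate are both consistent. However, this theorem is false as stated: we give an example in which the algorithm's Euclidean projection makes the ratio estimate converge to the true ratio with probability zero. We then project onto the same simplex by rescaling, and prove both conclusions of the theorem by a short elementary argument. The proof uses no stochastic approximation theorem, no separation of time scales and no moment condition on the importance sampling products. Finally, we give a sufficient condition under which the Euclidean version is consistent too.
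\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) is the task of estimating the value of one policy from data generated by another. Under function approximation, the limit of a TD method depends on how often each state is updated, so the mismatch between the two stationary distributions biases the result. \citet{hm} proposed COP-TD($0,\beta$) to remove this bias. Their Theorem~1 asserts its consistency, and is argued by the ODE method on three time scales, with a projected ODE in the middle one.

In this paper we look for a simpler proof. The statement as printed turns out to be false, so we cannot prove it, and we obtain the following instead:
\begin{enumerate}
\item A counterexample that satisfies all of its hypotheses (Theorem~\ref{thm:counter}).
\item A short proof of both of its conclusions, under weaker hypotheses, once the Euclidean projection is replaced by rescaling (Theorem~\ref{thm:main}). The rest of the algorithm is unchanged.
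\item Both conclusions for the unmodified algorithm under one extra condition, which holds when the policies are close (Proposition~\ref{prop:euclid}).
\end{enumerate}
The proof of Theorem~\ref{thm:main} rests on two observations. Rescaling commutes with a linear update, so the projection drops out of the analysis. And between consecutive perfect squares, the remaining updates multiply to a stochastic matrix, up to a summable error.

\section{Notations and Background}

We consider a Markov Decision Process (MDP) with a finite state space $\mathcal S$, a finite action space and a discount factor $\gamma\in[0,1)$. Rewards may be random, with finite variance. A behavior policy $\mu$ generates one trajectory $s_0,a_0,r_0,s_1,\dots$, and $\pi$ is the target policy. We write $P_\mu,P_\pi$ for the induced transition matrices, $d_\mu,d_\pi$ for their stationary distributions, and $D_\mu,D_\pi$ for the corresponding diagonal matrices. The importance sampling quantities are
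\[
\rho_t\doteq\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad
\Gamma^n_t\doteq\rho_{t-n}\cdots\rho_{t-1},\qquad
\rho_d(s)\doteq\frac{d_\pi(s)}{d_\mu(s)}.
\]
The unit vector of state $s$ is $e_s$, the all-ones vector is $\one$, and vector inequalities are entrywise. For a vector or a matrix, $\|\cdot\|_1$ is the sum of the absolute values of all entries; this norm is submultiplicative.

The value function is approximated by $\Phi\theta$, where $\Phi$ has rows $\phi(s)^\top$. Let $R_\pi$ be the expected reward vector, $T_\pi V=R_\pi+\gamma P_\pi V$, and $\Pi_{d_\pi}$ the $d_\pi$-weighted projection onto the range of $\Phi$. The fixed point of $\Pi_{d_\pi}T_\pi$ is $\Phi\theta^*$, where
\[
A\theta^*=\Phi^\top D_\pi R_\pi,\qquad A\doteq\Phi^\top D_\pi(I-\gamma P_\pi)\Phi .
\]

Algorithm~\ref{alg} is COP-TD($0,\beta$), with the estimate of $\rho_d$ denoted by $x_t$ and its update written in matrix form. The map $\mathcal N_t$ takes values in the simplex $\Delta_t\doteq\{x\ge0:\hat d_t^\top x=1\}$. In \citet{hm} it is the Euclidean projection onto $\Delta_t$.

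\begin{algorithm}[h]
\caption{COP-TD($0,\beta$), Input: $\beta\in[0,1)$, arbitrary vectors $x_1,\theta_1$}\label{alg}
\begin{algorithmic}[1]
\STATE Init: $F_0=0$, \ $n^\beta_0=1$
\FOR{$t=1,2,\dots$}
\STATE $\hat d_t=\frac1t\sum_{i=1}^t e_{s_i}$, \quad $n^\beta_t=\beta n^\beta_{t-1}+1$, \quad $F_t=\rho_{t-1}(\beta F_{t-1}+e_{s_{t-1}})$
\STATE $H_t=e_{s_t}\big(F_t/n^\beta_t-e_{s_t}\big)^\top$
\STATE $x_{t+1}=\mathcal N_t\big(x_t+\alpha^d_tH_tx_t\big)$
\STATE $\theta_{t+1}=\theta_t+\alpha_t\,x_{t+1}(s_t)\,\rho_t\big(r_t+\theta_t^\top(\gamma\phi(s_{t+1})-\phi(s_t))\big)\phi(s_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The limiting mean of $H_t$, computed in the proof of Lemma~\ref{lem:trace}, is
\[
H\doteq(P_\beta^\top-I)D_\mu,\qquad P_\beta\doteq(1-\beta)\sum_{n\ge1}\beta^{n-1}P_\pi^n .
\]

The following assumptions are in force throughout:
\begin{enumerate}
\item $P_\mu$ and $P_\pi$ are ergodic (irreducible and aperiodic).
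\item $s_0\sim d_\mu$.
\item $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
\item $\Phi$ has full column rank.
\item The step sizes are deterministic and nonnegative, $\sum_t\alpha_t=\sum_t\alpha_t^d=\infty$, and $\alpha_t,\alpha^d_t=O(1/t)$.
\end{enumerate}
Assumptions 1--4 are those of \citet{hm}. Assumption 5 is weaker than the step size conditions in their theorem, which we now recall.

\begin{claim}[\citealp{hm}, Theorem 1]
Let $\mathcal N_t$ be the Euclidean projection. Suppose that both step size sequences have infinite sum and finite sum of squares, that $\alpha_t/\alpha^d_t\to0$ and $t\alpha^d_t\to0$, and that $\E[(\beta^n\Gamma_t^n)^2\,|\,s_t]$ is bounded uniformly in $t$ and $n$. Then $x_t\to\rho_d$ and $\theta_t\to\theta^*$ almost surely.
\end{claim}

We use two textbook facts about finite Markov chains \citep{lp,norris}. First, the rows of $P_\mu^n$ converge to $d_\mu^\top$ geometrically fast, and $\hat d_t\to d_\mu$ almost surely. Second, let $Q$ be an irreducible generator, that is, an irreducible matrix with nonnegative off-diagonal entries and zero row sums. Then $e^{\tau Q}$ is stochastic for $\tau\ge0$, and as $\tau\to\infty$ its rows converge to the unique probability vector $\nu^\top$ with $\nu^\top Q=0$.

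\section{Previous Work}

The related work falls into two groups. The first concerns convergence. The closest result is by \citet{gb}, who prove that the deterministic iteration of the expected COP-TD operator converges to a multiple of $\rho_d$, and who normalize that operator by a scalar. Our rescaling is an on-line version of their normalization. Postponing a scalar normalization is also familiar from stochastic power iteration \citep{ok}. General ODE theorems for Markovian noise are available \citep{lcz}, but they ask for regular step sizes and an asymptotically stable origin, whereas $H$ is singular. We instead pass from averages of the coefficients to the iterates path by path, in the tradition described by \citet{ks}. Cutting a random matrix product into blocks is standard \citep[e.g.,][]{durmus}, and cutting at perfect squares comes from the classical second moment proof of the strong law of large numbers. The positive definiteness of $A$ is from \citet{tvr}.

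The second group concerns instability. \citet{br} show that a rank one perturbation of a singular M-matrix need not be stable. \citet{az} find an instability of this type in the ODE of differential TD. Our example is of a related kind, with the rank one term coming from the projection. That noise keeps an algorithm away from an unstable point is a principle due to \citet{pemantle} and \citet{bd}. Since our constraint set moves with the data, we prove the case we need directly. We know of no earlier counterexample to the Claim, and of no argument for it other than the original one.

\section{Motivation}\label{sec:motiv}

The following example shows why the projection has to be changed. Take $\beta=0$, zero rewards, $\phi\equiv1$, and $840$ states arranged in four layers. Layer $0$ has $837$ states. Layers $1,2,3$ have one state each, and the state in layer $3$ is called $h$. Let $W$ be the transition matrix that moves to a uniformly chosen state of the next layer, modulo $4$. Let $P$ agree with $W$, except that at $h$ it stays put with probability $30/31$ and otherwise follows $W$. Finally, let
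\[
d\doteq(\one+30e_h)/870 .
\]
There are two actions. Action $1$ has transition matrix $P$. Action $0$ has transition matrix $(1000\cdot\one d^\top-P)/999$, whose entries are positive. The target policy always takes action $1$, and the behavior policy takes it with probability $1/1000$. Thus $P_\pi=P$ and $P_\mu=\one d^\top$, Assumptions 1--4 hold with $d_\mu=d$, and
\[
H^\top=D_\mu(P-I)=(W-I)/870 .
\]

Near $\rho_d$, the Euclidean projection corrects each update by a multiple of $\hat d_t\approx d$. We therefore look for a linear functional that ignores $d$ and grows under $H$. The cubic
\[
p(w)\doteq30w^3+15w^2+15w+433
\]
satisfies $p(-5/2)=41/2>0$, so it has a real root below $-5/2$. Its three roots sum to $-1/2$, so one of them has $\operatorname{Re}w>1$. Fix this root and define the complex vector
\[
\ell(s)\doteq1+w+w^2+w^3+30w^i\qquad\text{for $s$ in layer }i\in\{0,1,2,3\}.
\]
Then $870\,\ell^\top d=870(1+w+w^2+w^3)+30(837+w+w^2+31w^3)=60p(w)=0$. Moreover, $w\ell-W\ell$ equals $w^4-1$ on layers $0,1,2$ and $31(w^4-1)$ at $h$. With $z\doteq(w-1)/870$ we obtain
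\begin{equation}\label{eq:ell}
\ell^\top d=0,\qquad \ell^\top H=z\ell^\top-(w^4-1)d^\top,\qquad \operatorname{Re}z>0,\qquad \ell(h)\ne0,
\end{equation}
where the last property holds because $|w|>1$. So $\rho_d$ is unstable for the projected mean dynamics. The algorithm itself inherits this instability:

\begin{theorem}\label{thm:counter}
In this MDP, run COP-TD($0,0$) with the Euclidean projection, from any $x_1$, with any positive step sizes such that $t\alpha^d_t\to0$. Then $\Pr(x_t\to\rho_d)=0$.
\end{theorem}

The proof is in the appendix. The moment condition of the Claim is trivial for $\beta=0$, and its step size conditions hold for $\alpha^d_t=1/((t+2)\log(t+2))$ and $\alpha_t=\alpha_t^d/\log\log(t+2)$. Hence the Claim is false.

\section{Rescaled COP-TD($0,\beta$)}

We keep the simplex $\Delta_t$ and return to it by division:
\begin{equation}\label{eq:rescale}
\mathcal N_t(y)\doteq\frac{y}{\hat d_t^\top y}\quad\text{if }y>0,\qquad\qquad \mathcal N_t(y)\doteq\one\quad\text{otherwise}.
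\end{equation}
For $y>0$ this is again a projection, since it minimizes the weighted relative entropy $\sum_s\hat d_t(s)\big(x(s)\log\frac{x(s)}{y(s)}-x(s)+y(s)\big)$ over $x\in\Delta_t$. The second case only serves to allow arbitrary initial vectors and large early steps, and it occurs finitely often.

We cut time into the blocks $\blk_j\doteq\{t:j^2\le t<(j+1)^2\}$. The total step sizes in a block,
\[
b_j\doteq\sum_{t\in\blk_j}\alpha_t,\qquad b^d_j\doteq\sum_{t\in\blk_j}\alpha^d_t,
\]
are $O(1/j)$, so their squares are summable. A variance calculation shows that the noise per block is summable as well:

\begin{lemma}\label{lem:var}
Let $n\ge0$. For $t\in\blk_j$, let $c_t$ be deterministic with $|c_t|\le K/t$, and let $X_t$ be a real function of the trajectory from $s_{\max(t-n,0)}$ to $s_{t+1}$ with $\E X_t^2\le B^2$. Then
\[
\E\Big|\sum_{t\in\blk_j}c_t(X_t-\E X_t)\Big|\le CKB\sqrt{n+1}\;j^{-3/2},
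\]
where $C$ depends only on $P_\mu$. Also, $\E\|\hat d_t-d_\mu\|_1=O(t^{-1/2})$.
\end{lemma}

The trace $F_t$ has unbounded memory and may have unbounded variance. Nevertheless, the identity $\E\Gamma^n_t=1$ is enough to control it:

\begin{lemma}\label{lem:trace}
Let $Z_j\doteq\sum_{t\in\blk_j}\alpha^d_t(H_t-H)$ and $m_j\doteq\sum_{t\in\blk_j}\alpha^d_t\|H_t\|_1$. Then $\sum_j(\|Z_j\|_1+m_j^2)<\infty$ almost surely.
\end{lemma}

The value update needs only that the ratio estimate converges, at any rate:

\begin{lemma}\label{lem:theta}
For any choice of $\mathcal N_t$, almost every trajectory with $x_t\to\rho_d$ also has $\theta_t\to\theta^*$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, for every $\beta\in[0,1)$ and all $x_1,\theta_1$, COP-TD($0,\beta$) with the rescaling \eqref{eq:rescale} satisfies $x_t\to\rho_d$ and $\theta_t\to\theta^*$ almost surely.
\end{theorem}

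The proofs are in the appendix. Theorem~\ref{thm:main} covers every MDP, parameter and step size sequence allowed by the Claim. It also covers, for instance, $\alpha_t=\alpha^d_t=1/t$ with $\beta$ arbitrarily close to $1$.

\subsection{Relation to the Euclidean Projection}

The argument of \citet{hm} identifies $\rho_d$ as the only equilibrium of the projected ODE and concludes that the iterates reach it. What is missing is that the equilibrium remains attracting after the projection, and \eqref{eq:ell} shows that it need not. The following condition supplies this property.

\begin{proposition}\label{prop:euclid}
Suppose in addition that $v^\top Hv<0$ for every nonzero real $v$ with $d_\mu^\top v=0$. Then the conclusions of Theorem~\ref{thm:main} hold with the Euclidean projection.
\end{proposition}

If $d_\pi=d_\mu$, then $v^\top Hv=-\frac12\sum_{s,s'}d_\mu(s)P_\beta(s,s')(v(s)-v(s'))^2$, which is negative unless $v$ is constant. So the condition holds for $\pi=\mu$, and by continuity for every $\pi$ close enough to $\mu$.

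\section{Conclusion}

The consistency of COP-TD($0,\beta$) depends on how its ratio estimate is normalized. With the Euclidean projection the estimate can fail to converge to $\rho_d$, even in the tabular case. With rescaling both estimates are consistent, and the proof reduces to a variance bound and the convergence of a continuous-time Markov chain. We have not determined the behavior of $\theta_t$ when the Euclidean ratio estimate fails, and we have not treated function approximation of the ratio.

\section{Appendix}

\begin{table}[h]
\caption{Notation table}
\centering
\begin{tabular}{|l|l|}
\hline
$x_t$, $\hat d_t$ & Estimates of $\rho_d$ and $d_\mu$\\ \hline
$H_t$, $H$ & Matrix of the ratio update, and its limiting mean\\ \hline
$\blk_j$ & The block $j^2\le t<(j+1)^2$\\ \hline
$b_j$, $b^d_j$ & Sums of $\alpha_t$ and $\alpha^d_t$ over $\blk_j$\\ \hline
$Z_j$, $m_j$ & Sums of $\alpha^d_t(H_t-H)$ and $\alpha^d_t\|H_t\|_1$ over $\blk_j$\\ \hline
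\end{tabular}
\end{table}

We use three elementary observations.

\medskip\noindent\textbf{(a)} Nonnegative random variables with summable means are almost surely summable.

\medskip\noindent\textbf{(b)} Suppose that $y_{t+1}=(I+M_t)y_t$ for $t\in\blk_j$, and that $m\doteq\sum_{t\in\blk_j}\|M_t\|_1\le1$. Expanding the product, and using $e^m-1\le2m$ and $e^m-1-m\le m^2$, gives
\[
\max_{t\in\blk_j}\|y_t-y_{j^2}\|_1\le2m\|y_{j^2}\|_1,\qquad
\Big\|y_{(j+1)^2}-\Big(I+\sum_{t\in\blk_j}M_t\Big)y_{j^2}\Big\|_1\le m^2\|y_{j^2}\|_1 .
\]

\noindent\textbf{(c)} Let $\kappa>0$ and $\eta_j,c_j,\varepsilon_j\ge0$, with $c_j\to0$, $\sum c_j=\infty$ and $\sum\varepsilon_j<\infty$. If
\[
\eta_{j+1}\le(1-\kappa c_j)\eta_j+(\varepsilon_j+o(c_j))(1+\eta_j)
\]
for large $j$, then $\eta_j\to0$. Indeed, fix $\delta\in(0,1)$. Eventually the $o(c_j)$ term is at most $\kappa\delta c_j/2$, and then $\zeta_j\doteq\max(\eta_j-\delta,0)$ satisfies $\zeta_{j+1}\le(1-\kappa c_j/2+\varepsilon_j)\zeta_j+2\varepsilon_j$. Iterating from a large index $J$ gives $\limsup\zeta_j\le2e^{\sum_i\varepsilon_i}\sum_{i\ge J}\varepsilon_i$. Let $J\to\infty$ and then $\delta\to0$.

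\subsection{Proof of Lemma \ref{lem:var}}
\textit{A centered block sum with memory $n$ has mean absolute value at most $CKB\sqrt{n+1}\,j^{-3/2}$, and $\E\|\hat d_t-d_\mu\|_1=O(t^{-1/2})$.}
\begin{proof}
Suppose that $g\doteq t'-t-n-1\ge0$. Given the trajectory up to $s_{t+1}$, the conditional mean of $X_{t'}$ is $(P_\mu^gf)(s_{t+1})$, where $f(s)\doteq\E[X_{t'}|s_{t'-n}=s]$ is bounded by $B/\min_sd_\mu(s)$. By geometric mixing, $|\mathrm{Cov}(X_t,X_{t'})|=O(B^2q^g)$ for some $q<1$. For $|t-t'|\le n$ the covariance is at most $B^2$ in absolute value. Hence $\sum_{t'}|\mathrm{Cov}(X_t,X_{t'})|=O(B^2(n+1))$ for each $t$.

The block has $2j+1$ terms, with weights at most $K/j^2$. So the sum has variance $O(K^2B^2(n+1)j^{-3})$, and we take the square root. The same covariance bound shows that each entry of $\hat d_t$ has variance $O(1/t)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trace}}
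\textit{Almost surely, $\sum_j(\|Z_j\|_1+m_j^2)<\infty$.}
\begin{proof}
Let $X^n_t\doteq\Gamma^n_te_{s_t}e_{s_{t-n}}^\top$ for $1\le n\le t$, and $X_t^n\doteq0$ for $n>t$. Unrolling $F_t$ gives
\begin{equation}\label{eq:unroll}
H_t=\frac1{n^\beta_t}\sum_{n\ge1}\beta^{n-1}X^n_t-e_{s_t}e_{s_t}^\top,\qquad n_t^\beta=\frac{1-\beta^{t+1}}{1-\beta}.
\end{equation}
The factor $\Gamma_t^n$ turns the probability of a path from $s_{t-n}$ to $s_t$ under $\mu$ into its probability under $\pi$. So for $n\le t$ we have $\E X^n_t=(P_\pi^n)^\top D_\mu$ and $\E\|X^n_t\|_1=1$. In particular $\E H_t=H+O(\beta^t)$.

Let $L\doteq2\max_{s,a}\pi(a|s)/\mu(a|s)$, the maximum being over $\mu(a|s)>0$, and choose $\epsilon\in(0,1]$ with $\beta L^\epsilon<1$. We bound the $n$-th term of \eqref{eq:unroll} both by its first moment and by Lemma~\ref{lem:var}, and then use $\min(1,y)\le y^\epsilon$:
\[
\E\Big\|\sum_{t\in\blk_j}\frac{\alpha^d_t}{n_t^\beta}(X^n_t-\E X^n_t)\Big\|_1
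\le\frac{C'}{j}\min\big(1,L^nj^{-1/2}\big)\le C'L^{\epsilon n}j^{-1-\epsilon/2},
\]
with $C'$ independent of $n$ and $j$. Sum over $n$ with weights $\beta^{n-1}$, and apply Lemma~\ref{lem:var} also to $e_{s_t}e_{s_t}^\top$. This gives $\E\|Z_j\|_1=O(j^{-1-\epsilon/2})$, so $\sum_j\|Z_j\|_1<\infty$ by (a).

The matrices $X_t^n$ are nonnegative, so $\|H_t\|_1\le\one^\top H_t\one+2$. Since $\one^\top H=0$, it follows that $m_j\le\|Z_j\|_1+2b^d_j$, which is square summable.
\end{proof}

\subsection{Proof of Lemma \ref{lem:theta}}
\textit{Almost surely, $x_t\to\rho_d$ implies $\theta_t\to\theta^*$.}
\begin{proof}
By Jensen's inequality, $P_\pi$ does not increase the $d_\pi$-weighted Euclidean norm. Hence $v^\top Av\ge(1-\gamma)\|\Phi v\|_{d_\pi}^2>0$ for $v\ne0$. So there is $\kappa>0$ with $\|I-bA\|_2\le1-\kappa b$ for all small $b\ge0$.

Append a coordinate equal to $1$ to $\theta_t$, and call the result $y_t$. Then $y_{t+1}=(I+\alpha_t\omega_tG_t)y_t$, where $\omega_t\doteq x_{t+1}(s_t)/\rho_d(s_t)$ and
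\[
G_t\doteq\rho_d(s_t)\rho_t\begin{pmatrix}\phi(s_t)(\gamma\phi(s_{t+1})-\phi(s_t))^\top&r_t\phi(s_t)\\0&0\end{pmatrix},\qquad
G\doteq\E G_t=\begin{pmatrix}-A&A\theta^*\\0&0\end{pmatrix}.
\]
Apply Lemma~\ref{lem:var} and (a) to the entries of $G_t$ and to $\|G_t\|_1$. Almost surely there is a summable sequence $\varepsilon_j$ with
\[
\Big\|\sum_{t\in\blk_j}\alpha_tG_t-b_jG\Big\|_1\le\varepsilon_j,\qquad
\sum_{t\in\blk_j}\alpha_t\|G_t\|_1\le b_j\E\|G_1\|_1+\varepsilon_j .
\]
If $x_t\to\rho_d$, then $\omega_t\to1$, so inserting $\omega_t$ changes the first sum by $o(b_j+\varepsilon_j)$. Now (b), with $m=O(b_j+\varepsilon_j)$, shows that $\eta_j\doteq\|\theta_{j^2}-\theta^*\|_2$ satisfies
\[
\eta_{j+1}\le(1-\kappa b_j)\eta_j+\big(O(\varepsilon_j)+o(b_j)\big)(1+\eta_j).
\]
By (c), $\eta_j\to0$. The first bound in (b) extends the convergence to all $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
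\textit{With rescaling, $x_t\to\rho_d$ and $\theta_t\to\theta^*$ almost surely.}
\begin{proof}
Fix $t_0\ge2$ such that $\alpha^d_t<1$ for all $t\ge t_0$, and define the unnormalized iterates
\[
u_{t_0}\doteq x_{t_0}>0,\qquad u_{t+1}\doteq(I+\alpha^d_tH_t)u_t .
\]
By induction, $u_{t+1}\ge(1-\alpha^d_t)u_t>0$ and $x_{t+1}=u_{t+1}/\hat d_t^\top u_{t+1}$. Since $\hat d_t\to d_\mu$ and $d_\mu^\top\rho_d=1$, it is enough to show that $u_t$ converges to a positive multiple of $\rho_d$. Lemma~\ref{lem:theta} then gives $\theta_t\to\theta^*$.

The matrix $H^\top=D_\mu(P_\beta-I)$ is an irreducible generator, and $H\rho_d=(P_\beta^\top-I)d_\pi=0$. So the columns of $e^{\tau H}$ are probability vectors, and they converge to $\nu\doteq\rho_d/\|\rho_d\|_1$ as $\tau\to\infty$. Put $U_j\doteq u_{j^2}$. By (b) and Lemma~\ref{lem:trace}, almost surely for large $j$,
\[
U_{j+1}=e^{b^d_jH}U_j+\xi_j,\qquad\|\xi_j\|_1\le\varepsilon_j\|U_j\|_1,
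\]
where $\varepsilon_j=\|Z_j\|_1+m_j^2+O((b^d_j)^2)$ is summable.

The matrix $e^{b_j^dH}$ preserves the norm $\|\cdot\|_1$ of a positive vector, so $\|U_{j+1}\|_1/\|U_j\|_1\in[1-\varepsilon_j,1+\varepsilon_j]$. Hence $\|U_j\|_1$ tends to some $M\in(0,\infty)$, and $\sum_j\|\xi_j\|_1<\infty$. These matrices do not increase the norm of any vector, so for $k>j$,
\[
\big\|U_k-e^{(b^d_j+\dots+b^d_{k-1})H}U_j\big\|_1\le\sum_{i\ge j}\|\xi_i\|_1 .
\]
As $k\to\infty$, the subtracted vector tends to $\|U_j\|_1\nu$, because $\sum_ib_i^d=\infty$. Letting $j\to\infty$ afterwards gives $U_k\to M\nu$. The first bound in (b) then gives $u_t\to M\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}
\textit{In the MDP of Section~\ref{sec:motiv}, with the Euclidean projection, $\Pr(x_t\to\rho_d)=0$.}
\begin{proof}
We first show that a late perturbation does not die out under the linear part of the update. We then create such a perturbation by changing one action.

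\emph{Step 1.} Let $\Pi_t$ be the orthogonal projection onto $\hat d_t^\perp$. For $j\ge2$, define $v_t=v_t^{(j)}$ for $t\ge j^2$ by
\[
v_{j^2}\doteq\Pi_{j^2-1}e_h,\qquad v_{t+1}\doteq\Pi_t(I+\alpha^d_tH_t)v_t .
\]
We claim that almost surely, for all large $j$, the sequence $v^{(j)}_t$ does not tend to $0$. All constants in this step are deterministic and independent of $j$.

Since $\beta=0$, the matrices $H_t$ are bounded and have mean $H$. Also $\sum_{i\le t}\alpha^d_i=o(\log t)$, so $\|v_t\|_2=O(t^{1/8})$. Write
\[
v_{t+1}=v_t+\alpha_t^dH_tv_t-\lambda_t\hat d_t,\qquad
\lambda_t=\hat d_t^\top(v_t+\alpha^d_tH_tv_t)/\|\hat d_t\|_2^2 .
\]
We have $\hat d_{t-1}^\top v_t=0$, $\hat d_t-\hat d_{t-1}=O(1/t)$ and $\|\hat d_t\|_2^2\ge1/840$. Therefore $\lambda_t=O(\|v_t\|_2/t)$, and $v_t-v_{i^2}=O(i^{-3/4})$ for $t\in\blk_i$, $i\ge j$. By \eqref{eq:ell},
\[
\ell^\top(v_{t+1}-v_t)=\alpha^d_tz\,\ell^\top v_t+\alpha^d_t\ell^\top(H_t-H)v_t
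-\alpha^d_t(w^4-1)(d-\hat d_{t-1})^\top v_t-\lambda_t\ell^\top(\hat d_t-d).
\]
Sum over $\blk_i$, and replace $v_t$ by $v_{i^2}$ in the first two terms on the right. For a suitable constant $C$,
\[
\big|\ell^\top v_{(i+1)^2}-(1+b^d_iz)\,\ell^\top v_{i^2}\big|\le
\varepsilon_i\doteq Ci^{1/4}\Big(\|Z_i\|_1+i^{-2}+\sum_{t\in\blk_i}\frac{\|\hat d_t-d\|_1}{t}\Big).
\]
Lemma~\ref{lem:var} with $n=1$ gives $\E\varepsilon_i=O(i^{-5/4})$, so $\sum_i\varepsilon_i<\infty$ almost surely. Since $|1+b^d_iz|\ge1$,
\[
\inf_{i\ge j}|\ell^\top v^{(j)}_{i^2}|\ge|\ell^\top\Pi_{j^2-1}e_h|-\sum_{i\ge j}\varepsilon_i .
\]
As $j\to\infty$ the right side tends to $|\ell(h)|>0$, because $\hat d_t\to d$ and $\ell^\top d=0$. This proves the claim.

\emph{Step 2.} Suppose that $\Pr(x_t\to\rho_d)>0$. Since $\rho_d>0$, for some $N$ the event
\[
\mathcal E\doteq\{x_t\to\rho_d,\text{ and }x_t>0\text{ for all }t\ge N\}
\]
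has positive probability. Let $t_j\doteq j^2-1$, and let $\mathcal B_j$ be the event $(s_{t_j-1},a_{t_j-1},s_{t_j})=(h,1,h)$. Its probability $p_1>0$ does not depend on $j$. Let $p_0>0$ be the corresponding probability of $(h,0,h)$. Let $\sigma_j$ be the map on trajectories that sets $a_{t_j-1}$ to $0$ and changes nothing else. By the Markov property, every event $\mathcal F$ satisfies
\[
\Pr(\mathcal B_j\cap\sigma_j^{-1}\mathcal F)\le(p_1/p_0)\Pr(\mathcal F).
\]
Given $\delta>0$, choose an event $\mathcal E'$ that depends on finitely many steps and has $\Pr(\mathcal E\triangle\mathcal E')\le\delta$. For large $j$, it is invariant under $\sigma_j$, and it is independent of $\mathcal B_j$ because $P_\mu=\one d^\top$. Hence
\[
\Pr(\mathcal B_j\cap\mathcal E\cap\sigma_j^{-1}\mathcal E)\ge p_1(\Pr(\mathcal E)-\delta)-(1+p_1/p_0)\delta .
\]
For small $\delta$ this is a positive constant. So with positive probability, infinitely many of these events occur.

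\emph{Step 3.} Fix a trajectory on which infinitely many of them occur and the claim of Step~1 holds. Take a large such $j$, with $t_j\ge N$, and mark the run on the modified trajectory by primes. The two runs share all the $\hat d_t$, all the $H_t$ with $t\ne t_j$, and the iterate $x_{t_j}$. Moreover, $H_{t_j}-H'_{t_j}=1000\,e_he_h^\top$.

If the Euclidean projection of a point onto $\Delta_t$ is positive, it is also the projection onto the hyperplane $\hat d_t^\top x=1$. The latter is an affine map with linear part $\Pi_t$. Both runs are positive from time $N$ on, so
\[
x_t-x'_t=1000\,\alpha^d_{t_j}x_{t_j}(h)\,v^{(j)}_t\qquad\text{for all }t\ge j^2 .
\]
The left side tends to $\rho_d-\rho_d=0$, and by Step~1 the right side does not. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:euclid}}
\textit{If $H$ is negative definite on $d_\mu^\perp$, the Euclidean version is consistent.}
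\begin{proof}
Constants here may depend on the trajectory. Since $\hat d_t\to d_\mu>0$, the iterates $x_t$ are bounded. By compactness there is $\kappa>0$ such that, for large $t$, we have $v^\top Hv\le-\kappa\|v\|_2^2$ on $\hat d_t^\perp$.

Let $\bar x_t\doteq\rho_d/\hat d_{t-1}^\top\rho_d\in\Delta_{t-1}$ and $v_t\doteq x_t-\bar x_t$. Then $\hat d_{t-1}^\top v_t=0$ and $Hx_t=Hv_t$. The projection is nonexpansive and fixes $\bar x_{t+1}$, so
\[
\|v_{t+1}\|_2^2\le\|v_t\|_2^2+2v_t^\top g_t+\|g_t\|_2^2,\qquad g_t\doteq\alpha^d_tH_tx_t+\bar x_t-\bar x_{t+1}.
\]
Since $\hat d_t-\hat d_{t-1}=O(1/t)$, the vector $g_t$ is $O(\alpha^d_t\|H_t\|_1+1/t)$. So are $x_{t+1}-x_t$ and $v_{t+1}-v_t$, because $x_t$ lies within $O(1/t)$ of the point $x_t/\hat d_t^\top x_t\in\Delta_t$. Sum over $\blk_j$, and replace $v_t$ and $x_t$ in the cross term by their values at $t=j^2$. The differences $\bar x_t-\bar x_{t+1}$ telescope, and we get
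\[
\|v_{(j+1)^2}\|_2^2\le(1-2\kappa b^d_j)\|v_{j^2}\|_2^2+
O\big(\|Z_j\|_1+m_j^2+j^{-2}+\|\hat d_{(j+1)^2-1}-\hat d_{j^2-1}\|_1\big).
\]
The last difference equals $(j^2+2j)^{-1}\sum_{t\in\blk_j}\big((e_{s_t}-d_\mu)+(d_\mu-\hat d_{j^2-1})\big)$, whose expected norm is $O(j^{-3/2})$ by Lemma~\ref{lem:var}. So the error is summable by (a) and Lemma~\ref{lem:trace}, and (c) gives $v_{j^2}\to0$. Within a block $v_t$ moves by $O(m_j+1/j)\to0$, and $\bar x_t\to\rho_d$. Hence $x_t\to\rho_d$, and Lemma~\ref{lem:theta} gives $\theta_t\to\theta^*$.
\end{proof}

\end{document}
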